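# A Sharp Threshold for Reliable Self-Evolution from Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving agent generates modifications from its own failures and adopts an update only if the update raises expected reward. Existing theory explains how to validate such updates but leaves open when they keep arriving. We settle this question for generators that repair a fraction $\alpha$ of the current failures and carry no guarantee on previously successful tasks.

The answer depends on the breadth $b$ of the family of acceptance sets, which equals 2 for tasks with a unique correct answer. If $\alpha>1-1/b$, an explicit procedure that selects among the candidates' outputs approaches perfect reward, using finite validation and improving strictly at every update. If $\alpha\le1-1/b$, selection has a ceiling that no amount of evaluation removes.

When each task accepts a bounded number of outputs, we show that the optimal number of generator calls to reach failure rate $\varepsilon$ is $\Theta(\gamma^{-2}\log^2(1/\varepsilon))$, where $\gamma$ is the margin above the threshold. Reliability costs only a constant factor in this rate. Finally, we identify two situations in which reliable adoption itself causes stagnation and determine how large a temporary loss is needed to escape each.

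## 1 Introduction

A self-evolving agent revises the prompts, tools, and code that surround a fixed language model. SICA (Robeyns et al., 2025) and DGM (Zhang et al., 2025) obtain substantial gains in this way, using unsuccessful runs as material for the next revision. Because a revision that repairs failed tasks can break others, Cai et al. (2026) call an adoption *reliable* when it increases expected reward over all user tasks. They give validation rules that certify a gain on failed tasks together with retention on successful ones, and they derive a performance ceiling from the cost of this certification.

Their guarantees begin once a modification with both properties has been generated. They also show that one successful update can leave no further opportunities, and they ask for conditions under which opportunities persist. This is a central issue for failure-driven evolution, since a generator that works from failures has no particular reason to preserve anything else.

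In this work, we assume only that each candidate solves a fraction $\alpha$ of the current agent's failures. Every candidate may be worse overall than the current agent. The harness may keep earlier candidates and combine their outputs. This resembles boosting, with one essential difference: a booster chooses its next training distribution freely, whereas here that distribution consists of the failures of the agent just adopted. A single agent must both improve on its predecessor and fail in a way that forces the generator to supply something new.

We show that these demands can be met down to any failure rate exactly when $\alpha$ exceeds a threshold set by the structure of correct answers. The construction tracks the probability that two answers to the same task are both wrong. This quantity can always be decreased, and the adopted agent's failure rate can be tied to it. For tasks with boundedly many correct answers, we also determine the optimal speed. After $k$ calls, the best worst-case failure rate is $\exp(-\Theta(\gamma\sqrt k))$, compared with the exponential decay of ordinary boosting.

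We then examine stagnation. From an arbitrary seed agent, reliable evolution can stall even if every candidate repairs every failure. For tasks with a unique answer, a one-time increase of the failure rate by a factor of about $1/\alpha$ is necessary and sufficient to avoid this. For generators that merely outperform a retry, progress from failure rate $u$ requires tolerating failure rate $(u+\sqrt u)/2$, and this value is exact.

## 2 Reliable Adoption Without a Retention Guarantee

### 2.1 Harness Self-Evolution Process

We use the process of Cai et al. (2026) with pass/fail rewards. A task $t\sim\mathcal D$ has an *acceptance set* $Y(t)$ belonging to a known family $\mathcal Y$ of subsets of the output space $\mathcal O$. An output succeeds if it lies in $Y(t)$. An agent may also abstain by returning $\bot\notin\mathcal O$, which counts as a failure. All maps are assumed measurable.

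For a possibly randomized agent $A$, let $\psi_A(t)$ be its failure probability on $t$. Its failure rate, expected reward, and failure-task distribution are
$$
Z(A):=\mathbb E\,\psi_A,\qquad J(A):=1-Z(A),\qquad \mathcal D_{F,A}(dt):=\frac{\psi_A(t)}{Z(A)}\,\mathcal D(dt).
$$
Different runs are independent given the task.

Evolution starts from a seed $A_0$. It starts *from scratch* if $A_0$ always abstains, so that the first failure-task distribution is $\mathcal D$. At step $k$, a generator is called on $A_k$ and returns a candidate agent. The procedure then assembles and adopts $A_{k+1}$. The update is *reliable* if $J(A_{k+1})>J(A_k)$.

An *assembled* agent runs the seed and the candidates obtained so far, and returns a randomized function of their outputs. It has no other access to the task. It is *selective* if it returns one of those outputs or $\bot$. A procedure is selective if all its agents are.

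We consider two levels of evaluation. With *finite evaluation*, the procedure runs agents on fresh tasks and observes pass or fail. With *exact evaluation*, it knows the joint law of $Y(t)$ and any finite collection of runs of the agents obtained so far. All our impossibility results allow exact evaluation.

### 2.2 Repair Rate and Breadth

**Definition 1 (Repair rate).** A generator has repair rate $\alpha$ if, whenever it is called on $A$, it returns a candidate $B$ that succeeds with probability at least $\alpha$ under $\mathcal D_{F,A}$. Writing $\rho:=1-\alpha$, this means
$$
\mathbb E[\psi_A\psi_B]\le\rho\,Z(A). \tag{1}
$$

The condition says nothing about tasks on which $A$ always succeeds.

**Definition 2 (Breadth).** A finite set $S\subseteq\mathcal O$ is *independent* if for each $o\in S$ some $Y\in\mathcal Y$ satisfies $Y\cap S=S\setminus\{o\}$. The breadth $b$ of $\mathcal Y$ is the supremum of the sizes of independent sets.

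The term comes from lattice theory (Birkhoff, 1967). We assume $b\ge2$ throughout. Let $\mathcal Y_s$ denote the nonempty subsets of size at most $s$ of a countable output space with more than $s$ elements.

| Acceptance sets | Breadth $b$ | Threshold $1-1/b$ |
|---|---|---|
| A unique correct answer | $2$ | $1/2$ |
| At most $s$ correct answers ($\mathcal Y_s$) | $s+1$ | $s/(s+1)$ |
| Intervals of real numbers | $2$ | $1/2$ |
| Axis-parallel boxes in $\mathbb R^d$ | $2d$ | $1-1/(2d)$ |
| Arbitrary subsets of an infinite space | $\infty$ | $1$ |

**Lemma 1 (Basis).** *Every finite $S\subseteq\mathcal O\cup\{\bot\}$ has a subset $S'$ of size at most $b$ such that every $Y\in\mathcal Y$ containing $S'$ contains $S$.*

We call $S'$ a *basis* of $S$. If any output in $S$ is wrong, some output in the basis is wrong. For $\mathcal Y_s$, one may take any $s+1$ distinct outputs, or all of them if there are fewer. For intervals, one may take the smallest and largest. Appendix A.1 proves the lemma.

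## 3 Achieving Reliable Self-Evolution

### 3.1 An Update Rule with Finite Validation

A *population agent* $P$ maintains $N$ slots while handling a task. It runs a base agent $B_0$ once and copies the output into every slot. It then performs a stored sequence of operations and returns the content of a uniformly random slot. There are two operations.

- **Insertion of $B$.** Run $B$ and write its output into a uniformly random slot.
- **Cancellation.** Take a basis of the outputs present, and mark one slot for each basis element. Read a uniformly random slot and copy its content into all marked slots.

Cancellation adapts the decrement step of Misra and Gries (1982). Let $f$ be the final fraction of slots holding wrong outputs. Then $Z(P)=\mathbb Ef$, and we use the potential $\Psi(P):=\mathbb Ef^2$.

Cancellation decreases $\Psi$ whenever $Z(P)$ is noticeably larger than $b\Psi(P)$. When $Z(P)$ is at most about $b\Psi(P)$, Eq. (1) with $\rho<1/b$ makes insertion decrease $\Psi$. The failure rate $Z(P)$ need not be monotone, so the adopted agent abstains just often enough to follow a decreasing schedule.

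The procedure takes a number $u\in(0,1)$ with $Z(B_0)\le u$, a target $\varepsilon\in(0,u]$, and parameters $\eta\in(0,1)$ and $M$. Set
$$
C:=(1+\eta)b,\qquad N:=\Big\lceil\frac{8bM}{\eta\varepsilon}\Big\rceil,\qquad \tau:=\frac1{2MN^2},
$$
$$
\varphi_k:=u\Big(1-\frac\eta N\Big)^{k-1},\qquad \theta_k:=\frac1{1+(M-C)\varphi_k/u},\qquad \zeta_k:=M\theta_k\varphi_k .
$$
The parameters must satisfy
$$
M\ge C,\qquad \rho M\le1-\eta,\qquad \zeta_1<1. \tag{2}
$$
Let $K$ be the first index with $M\varphi_K\le\varepsilon/2$. The basic choice is $M=C$, which gives $\theta_k=1$. Larger values of $M$ are used in Section 5.1.

**Procedure 1 (Generation, cancellation, and update).** Start with an empty sequence of operations. For $k=1,\dots,K$:

1. Let $Q$ run $P$ with probability $\theta_k$ and $B_0$ otherwise. On fresh tasks, compute an estimate $\widehat Z$ of $Z(Q)$ to accuracy $\tau$.
2. If $\widehat Z>\zeta_k$, append a cancellation to $P$ and return to step 1. Halt if this has happened $N^2$ times for the current $k$.
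3. Adopt the agent $A_k$ that runs $Q$ with probability $(1-\zeta_k)/(1-\widehat Z)$ and abstains otherwise.
4. If $k<K$, call the generator on $A_k$ and append an insertion of the returned candidate to $P$.

**Theorem 1 (Reliable self-evolution above the threshold).** *Let $b$ be finite, and suppose the generator has repair rate $\alpha\ge1-(1-\gamma)/b$ for some $\gamma\in(0,1/2]$. Let $0<\varepsilon\le1/(2b)$ and $\beta\in(0,1)$. There is a selective procedure with finite evaluation, starting from scratch, such that with probability at least $1-\beta$ every update is reliable and the last agent satisfies $J\ge1-\varepsilon$. It uses $O(b^2\gamma^{-2}\varepsilon^{-1}\log(1/\varepsilon))$ generator calls and $\mathrm{poly}(b,1/\gamma,1/\varepsilon,\log(1/\beta))$ evaluation runs.*

The bounds do not depend on the size of the task space or output space. Reliability also holds when the generator violates Eq. (1), in which case the procedure may halt early. Appendix A gives the proof.

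### 3.2 Progressive Improvement at the Optimal Rate

With exact evaluation, the number of generator calls can be made polylogarithmic. Given the candidates' outputs, the agent answers from the distribution that minimizes the conditional probability of two wrong answers. It then abstains until its failure rate is exactly $b$ times the average of this minimum.

**Theorem 2 (Rate of reliable improvement).** *Let $\mathcal Y=\mathcal Y_s$, $b=s+1$, and $\gamma,\varepsilon\in(0,1)$. Suppose the generator has repair rate $\alpha\ge1-(1-\gamma)/b$. There is a procedure with exact evaluation, starting from scratch, whose updates are all reliable and which reaches $J\ge1-\varepsilon$ within*
$$
O\big(b^6\gamma^{-2}\log^2(b/\varepsilon)\big)
$$
*generator calls.*

Appendix B gives the proof. Section 4.2 shows that the dependence on $\gamma$ and $\varepsilon$ is optimal.

## 4 Performance Ceiling of Failure-Driven Self-Evolution

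### 4.1 Performance Ceiling

**Theorem 3 (Ceiling at and below the threshold).** *Let $\alpha\in(0,1)$ satisfy $\alpha\le1-1/b$, where $b$ may be infinite, and put $m:=\lceil1/(1-\alpha)\rceil$. There are a task distribution and a generator with repair rate $\alpha$ for which every selective agent assembled from scratch satisfies $J\le1-1/m$.*

The first candidate already has reward at least $\alpha$. Thus, when $1/(1-\alpha)$ is an integer at most $b$, the worst-case ceiling is exactly $\alpha$. Combining Theorems 1 and 3 gives the characterization.

**Corollary 1 (Sharp threshold).** *Fix $\mathcal Y$ and $\alpha\in(0,1)$. Selective, reliable self-evolution from scratch can approach reward one for every task distribution and every generator with repair rate $\alpha$ if and only if $\alpha>1-1/b$.*

At the threshold, the ceiling jumps from $1-1/b$ to $1$. Appendix C.1 proves Theorem 3 and shows that, for $\mathcal Y_s$, it also holds for non-selective agents.

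### 4.2 The Cost of Further Improvement

**Theorem 4 (Lower bound on generator calls).** *For each $s\ge1$ there are $c_s,\varepsilon_s>0$ with the following property. Let $\mathcal Y=\mathcal Y_s$, $\gamma\in(0,1/4]$, and $0<\varepsilon\le\varepsilon_s$. There are a task distribution and a generator with repair rate $1-(1-\gamma)/(s+1)$ such that every procedure starting from scratch needs at least*
$$
c_s\,\gamma^{-2}\log^2(1/\varepsilon)
$$
*generator calls to reach $J\ge1-\varepsilon$. This holds even if the generator may be called on any assembled agent, whether or not it is adopted.*

Theorems 2 and 4 match for each fixed $s$. For unique answers, $O(\gamma^{-2}\log(1/\varepsilon))$ calls suffice when tasks can be reweighted arbitrarily (Freund and Schapire, 1997). The second logarithm therefore comes from generating on failures, and requiring reliability changes only the constant. Appendix C.2 gives the proof.

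## 5 Diagnosing Stalled Self-Evolution

Cai et al. (2026) distinguish stagnation caused by generation from stagnation caused by insufficient validation evidence. The requirement that every update improve is a further cause, and it persists under exact evaluation.

### 5.1 Stagnation Caused by the Seed

Consider a deterministic seed on tasks with two possible answers. The candidate that always gives the opposite answer repairs every failure and supplies no information. To make this candidate inadequate, the adopted agent must sometimes fail where the seed succeeds. The next result determines how often.

**Theorem 5 (The initial setback).** *Let $b$ be finite, $1-1/b<\alpha\le1$, and $0<u<1/b$.*

*(i) Let $\xi,\varepsilon>0$ and $\beta\in(0,1)$. Suppose the seed has $Z(A_0)\le u$ and the generator has repair rate $\alpha$. There is a selective procedure with finite evaluation for which, with probability at least $1-\beta$,*
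$$
Z(A_1)\le\frac{u}{1-(b-1)(1-\alpha)}+\xi ,
$$
*all later updates are reliable, and the last agent has $J\ge1-\varepsilon$.*

*(ii) There are a task distribution, a seed with $Z(A_0)=u$, and a generator with repair rate $\alpha$ such that any selective procedure that improves on the seed must first adopt an agent with*
$$
Z>\frac{u}{1-(b-1)(1-\alpha)\frac{1-bu}{1-u}} .
$$

The two bounds agree to first order in $u$. For unique answers, with $\alpha=0.8$ and a seed that fails on 5% of tasks, the failure rate may have to rise above 6.16%, and any allowance above 6.25% suffices. Appendix D.1 gives the proof.

### 5.2 Stagnation Under Failure-Task Gains Alone

The first gate of Cai et al. (2026) measures the failure-task contribution, which for pass/fail rewards is
$$
L_A(B)=\mathbb E[\psi_A(\psi_A-\psi_B)].
$$
It compares the candidate with a retry of $A$ on the tasks that $A$ failed. It is at most $\Phi(A):=\mathbb E\psi_A^2$. We say that a generator has *retry edge* $\gamma\in(0,1]$ if it always achieves $L_A(B)\ge\gamma\Phi(A)$. No assumption on breadth is made in this subsection.

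The quantity $1-\Phi(A)$ is the pass@2 score of $A$, and $2L_A(B)$ is its derivative in the direction of $B$. Failure-task gains therefore point toward higher pass@2, whereas reliability protects pass@1.

To quantify this conflict, let $g:[0,1]\to[0,1]$ be continuous and nondecreasing. A procedure *respects* $g$ if $Z(A_k)\le g(Z(A_j))$ for all $j<k$. Reliable procedures respect $g(u)=u$.

**Theorem 6 (Exact tolerance for temporary loss).** *Let $\omega(u):=(u+\sqrt u)/2$.*

*(i) There is a selective procedure with exact evaluation that respects $\omega$ and satisfies $Z(A_k)\le1/(\gamma\sqrt k)$ for every seed and every generator with retry edge $\gamma$.*

*(ii) Suppose $g(u)<\omega(u)$ for some $u\in(0,1)$. There are $\gamma>0$, a task distribution, and a generator with retry edge $\gamma$ on which no selective procedure that starts from scratch and respects $g$ reaches $Z<u$.*

Hence a positive retry edge always allows convergence to perfect reward, while reliable adoption can be stopped at any prescribed reward level. A weak agent must be allowed to lose about a quarter of its reward. An agent that fails on 4% of tasks must be allowed to fail on 12%. Appendix D.2 gives the proof.

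## 6 Related Work

**Harness self-evolution.** The process, the failure-task distribution, and the notion of reliable adoption are due to Cai et al. (2026). Sun et al. (2026) and Gao et al. (2026) give statistical guarantees for sequences of adoption decisions. DGM (Zhang et al., 2025) keeps agents that do not improve on their parents as possible stepping stones; Theorems 5 and 6 quantify when such agents are necessary. Bobadilla-Suarez et al. (2026) compare coding loops with boosting and propose keeping and voting over earlier attempts.

**Boosting.** Eq. (1) is a weak-learning assumption in the sense of Schapire (1990). With free reweighting, the threshold $1/2$ for unique answers appears in AdaBoost.M1 (Freund and Schapire, 1997), and Bressan et al. (2025) characterize boostability for general losses through games. Theorem 3 uses the usual random-guessing obstruction. Our contribution is to attain the threshold when the weights must be the failure probabilities of a strictly improving sequence of agents.

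The closest mechanisms are FilterBoost (Bradley and Schapire, 2007), whose weights are the failure probabilities of a randomized binary predictor, and the concave potentials of Kearns and Mansour (1999). FilterBoost controls logistic loss, which does not make that predictor's error monotone. Randomly generated weak hypotheses, used in Theorem 4, go back to the lower bound of Freund (1995). Theorem 6(i) uses the method of Frank and Wolfe (1956).

**Learning from counterexamples.** Głuch and Urbanke (2021) learn binary VC classes from random counterexamples with polylogarithmically many boosting rounds, querying deliberately altered predictors along the way. Braverman et al. (2026) characterize equivalence-query learning against symmetric counterexample generators. These works assume a known hypothesis class and do not require successive queries to improve.

## 7 Limitations

Convergence requires the repair rate to persist on the agents that are adopted. We have not tested whether current generators meet this condition. Our agents run all earlier candidates and sometimes abstain deliberately, and the procedure of Theorem 2 has no computational guarantee.

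The lower bounds treat candidates as black boxes and assume that failures reach the generator without reweighting. If failures can be collected from an undeployed agent, the setbacks in Section 5 can be incurred offline. The ceiling in Theorem 3 and the cost in Theorem 4 still apply in that case.

## 8 Conclusion and Future Work

Reliable self-evolution does not require a generator that preserves earlier successes. With selective assembly, it has no ceiling exactly when the repair rate exceeds $1-1/b$. We have also determined the optimal speed for tasks with boundedly many correct answers, and the temporary losses needed when the seed or the generator obstructs monotone progress.

Three questions remain: whether the squared-logarithmic rate extends to every family of finite breadth, what its optimal dependence on $b$ is, and what the threshold is for general families when assembly may synthesize new outputs.

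## Appendix A. Reliable Updates with Finite Validation

### A.1 Bases and population operations

*Proof of Lemma 1.* If $\bot\in S$, take $S'=\{\bot\}$, which no acceptance set contains. Otherwise take an inclusion-minimal $S'\subseteq S$ such that every $Y\in\mathcal Y$ containing $S'$ contains $S$. For each $o\in S'$, minimality gives a $Y\in\mathcal Y$ that contains $S'\setminus\{o\}$ but not $S$. This $Y$ cannot contain $o$. Hence $S'$ is independent and $|S'|\le b$. ∎

**Lemma 2.** *If $P'$ is obtained from $P$ by appending an insertion of $B$, then*
$$
\Psi(P')\le\Big(1-\frac2N\Big)\Psi(P)+\frac2N\,\mathbb E[\psi_P\psi_B]+\frac1{N^2}. \tag{3}
$$
*If it is obtained by appending a cancellation, then*
$$
\Psi(P')\le\Psi(P)-\frac2N\big(Z(P)-b\Psi(P)\big)+\frac{b^2}{N^2}. \tag{4}
$$

*Proof.* Let $f,f'$ be the wrong fractions before and after the operation. Let $I$ indicate that the uniformly chosen slot is wrong. Given the task and the slots, $I$ has mean $f$.

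For an insertion, $f'=f+(I_B-I)/N$, where $I_B$ indicates that $B$ fails. Since $f$ and $I_B$ are independent given $t$, we have $\mathbb E[fI_B]=\mathbb E[\psi_P\psi_B]$. Squaring and using $|I_B-I|\le1$ gives (3).

For a cancellation, let the basis have $r\le b$ elements, of which $w$ are wrong. Then $f'=f+(rI-w)/N$ and $|rI-w|\le b$. The basis property gives $w\ge1$ whenever $f>0$. Therefore $\mathbb E[f(rI-w)]\le\mathbb E[bf^2-f]$, and squaring gives (4). ∎

### A.2 Analysis of Procedure 1

The procedure computes at most $KN^2$ estimates. Use $\lceil\ln(2KN^2/\beta)/(2\tau^2)\rceil$ fresh runs for each. By Hoeffding's inequality and a union bound, all estimates are accurate to $\tau$ with probability at least $1-\beta$. We work on this event.

**Proposition 1.** *Assume (2). For any generator, the adopted agents satisfy $|Z(A_k)-\zeta_k|\le\tau$ and $Z(A_{k+1})<Z(A_k)$ for $k\ge1$. If $Z(B_0)\le u$ and the generator satisfies (1), the procedure does not halt early and $Z(A_K)\le\varepsilon$.*

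*Proof.* We first record three facts for $k\le K$. Since $M\varphi_1>\varepsilon/2$ and $1-\eta/N\ge1/2$, we have $\varphi_k\ge\varepsilon/(4M)$. The definitions then give
$$
\eta\varphi_k\ge\frac{2b}N,\qquad \theta_k\ge\frac1M,\qquad \zeta_k=\theta_kC\varphi_k+(1-\theta_k)u. \tag{5}
$$

*Reliability.* In step 3, $\lambda:=(1-\zeta_k)/(1-\widehat Z)$ lies in $(0,1]$, and $1-Z(A_k)=\lambda(1-Z(Q))$. Hence
$$
|Z(A_k)-\zeta_k|=\lambda|Z(Q)-\widehat Z|\le\tau .
$$
By (5),
$$
\zeta_k-\zeta_{k+1}=M\theta_k\theta_{k+1}(\varphi_k-\varphi_{k+1})\ge\frac{\eta\varphi_k}{MN}\ge\frac{2b}{MN^2}>2\tau .
$$
Thus the failure rates decrease strictly.

*Progress.* We show by induction that $\Psi(P)\le\varphi_k$ throughout iteration $k$, up to the insertion. Initially $f\in\{0,1\}$, so $\Psi(P)=Z(B_0)\le\varphi_1$.

If a cancellation is triggered, then $Z(Q)>\zeta_k-\tau$. Since $Z(Q)\le\theta_kZ(P)+(1-\theta_k)u$, Eq. (5) gives $Z(P)>C\varphi_k-M\tau$. Consequently,
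$$
Z(P)-b\Psi(P)\ge\eta b\varphi_k-M\tau\ge\frac{b^2}N .
$$
By (4), the cancellation decreases $\Psi$ by at least $b^2/N^2$. This preserves the invariant. Since $0\le\Psi<1$, fewer than $N^2$ cancellations occur.

The adopted agent satisfies $\psi_{A_k}\ge\theta_k\psi_P$ pointwise. By (1), (2), and (5), the returned candidate $B$ satisfies
$$
\mathbb E[\psi_P\psi_B]\le\frac{\rho(\zeta_k+\tau)}{\theta_k}\le(1-\eta)\varphi_k+\tau .
$$
Substitute this into (3) and use $2\tau+1/N\le2/N\le\eta\varphi_k$:
$$
\Psi(P')\le\varphi_k-\frac{2\eta\varphi_k}N+\frac{2\tau+1/N}N\le\varphi_{k+1}.
$$
This completes the induction. Finally, $Z(A_K)\le M\varphi_K+\tau\le\varepsilon$. ∎

*Proof of Theorem 1.* Call the generator on the abstaining seed, and let $B_0$ be the result. By (1), $Z(B_0)\le u:=(1-\gamma)/b$, and $\varepsilon\le u$.

Run Procedure 1 with $\eta=\gamma/2$ and $M=C$. Then
$$
\rho M\le uM=\zeta_1=(1-\gamma)(1+\gamma/2)\le1-\eta,
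$$
so (2) holds. The first update is reliable because $Z(A_1)\le1-\eta+\tau<1$. Proposition 1 covers the remaining updates and the final reward. The counts follow from $N=O(b^2/(\gamma\varepsilon))$ and $K=O((N/\eta)\log(1/\varepsilon))$. ∎

## Appendix B. The Optimal Rate of Improvement

This appendix proves Theorem 2. Write $Y=Y(t)$ and $\mathcal O_\bot=\mathcal O\cup\{\bot\}$.

### B.1 The procedure and its reliability

Let $B_0,B_1,\dots$ be the successive candidates, where $B_0$ is generated from the abstaining seed. Draw $t\sim\mathcal D$ and one output $o_i$ of each $B_i$. Put $\mathcal F_k:=\sigma(o_0,\dots,o_k)$.

For each value of $(o_0,\dots,o_k)$, choose a distribution $p_k$ on $\mathcal O_\bot$ minimizing $\mathbb E[(1-p(Y))^2\mid\mathcal F_k]$. A minimizer exists for the following reason. The subprobability vectors on the countable set $\mathcal O$ are compact in the product topology, and the objective is continuous by dominated convergence because $Y$ is finite. Define
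$$
f_k:=1-p_k(Y),\qquad z_k:=b\,\mathbb E[f_k^2\mid\mathcal F_k],\qquad \bar z_k:=\mathbb Ez_k .
$$
Since $p_k$ remains feasible at time $k+1$, the sequence $z_k$ is a supermartingale with values in $[0,b]$. Also $\bar z_0\le bZ(B_0)\le1-\gamma$.

**Lemma 3.** *Let $m_k(o):=\mathbb E[f_k\mathbf 1\{o\notin Y\}\mid\mathcal F_k]$. Then $m_k(o)\ge z_k/b$ for every $o\in\mathcal O_\bot$, and $\mathbb E[f_k\mid\mathcal F_k]\le z_k$.*

*Proof.* The first claim is the first-order condition for moving $p_k$ toward the point mass at $o$. Since $\sum_op_k(o)m_k(o)=z_k/b$, equality holds on the support of $p_k$.

Let $S$ be that support if it has at most $b$ elements, and any $b$ of its elements otherwise. Because $|Y|<b$, some element of $S$ lies outside $Y$ whenever $f_k>0$. Hence $\mathbb E[f_k\mid\mathcal F_k]\le\sum_{o\in S}m_k(o)\le z_k$. ∎

The agent that runs $B_0,\dots,B_k$ and answers from $p_k$ has failure rate $\mathbb Ef_k\le\bar z_k<1$. Add independent abstention so that its failure rate is exactly $\bar z_k$, and adopt it as $A_{k+1}$. Stop if $\bar z_k\le\varepsilon$.

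Otherwise, call the generator to obtain $B_{k+1}$. Abstention only increases failure probabilities, and $o_{k+1}$ is independent of $\mathcal F_k$ given $t$. Thus (1) gives
$$
\mathbb E[f_k\mathbf 1\{o_{k+1}\notin Y\}]\le\rho\bar z_k\le(1-\gamma)\,\mathbb Ef_k^2 . \tag{6}
$$
By (6), moving $p_k$ slightly toward $o_{k+1}$ strictly decreases the mean squared failure probability. Hence $\bar z_{k+1}<\bar z_k$, and every update is reliable.

### B.2 A logarithmic potential

For $0<z\le x$, put $h(z,x):=z\ln(x/z)+z$, and put $h(0,x):=0$.

**Lemma 4.** *Let $X_k\ge z_k$ be a bounded supermartingale. Put $y:=z_kX_{k+1}/X_k$, with $y=0$ when $z_k=0$, and*
$$
d:=\mathbb Eh(z_k,X_k)-\mathbb Eh(z_{k+1},X_{k+1}).
$$
*Then $d\ge0$ and $\mathbb E|z_{k+1}-y|\le2\sqrt{\bar z_kd}$.*

*Proof.* On $\{z_k=0\}$ we have $z_{k+1}=0$ almost surely, and all terms vanish. Elsewhere,
$$
h(z_{k+1},X_{k+1})=z_{k+1}\ln\frac{X_k}{z_k}+y-\Big[z_{k+1}\ln\frac{z_{k+1}}y-z_{k+1}+y\Big].
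$$
Since $\ln(X_k/z_k)\ge0$ and both sequences are supermartingales, the first two terms have conditional mean at most $h(z_k,X_k)$. The bracket is at least $(\sqrt{z_{k+1}}-\sqrt y)^2$, by $\ln v\le v-1$ with $v=\sqrt{y/z_{k+1}}$. If $z_{k+1}=0$, this bound is an equality. Thus
$$
d\ge\mathbb E(\sqrt{z_{k+1}}-\sqrt y)^2 .
$$
Also $\mathbb E(\sqrt{z_{k+1}}+\sqrt y)^2\le2\,\mathbb E(z_{k+1}+y)\le4\bar z_k$. Cauchy–Schwarz finishes the proof. ∎

### B.3 Proof of Theorem 2

*Step 1: each candidate changes the conditional law of $Y$.* Let
$$
m_k'(o):=\mathbb E[f_k\mathbf 1\{o\notin Y\}\mid\mathcal F_{k+1}].
$$
Lemma 3 gives $\mathbb Em_k(o_{k+1})\ge\bar z_k/b$, while (6) gives $\mathbb Em_k'(o_{k+1})\le(1-\gamma)\bar z_k/b$. Therefore
$$
\gamma\bar z_k/b\le\mathbb E\sup_o|m_k'(o)-m_k(o)|. \tag{7}
$$

*Step 2: a random set removes the supremum.* For the analysis only, let $T\subseteq\mathcal O_\bot$ contain each element independently with probability $1/b$. Define
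$$
w_T(Y):=(1-1/b)^{-|Y|}\,\mathbf 1\{Y\cap T=\varnothing\},\qquad W_k^T:=\mathbb E[w_T(Y)\mid\mathcal F_k].
$$
For fixed $T$, the sequence $W_k^T$ is a martingale. Since $|Y|\le b-1$, we have $w_T\le3$. For any $o,o'$, possibly equal,
$$
\mathbb E_T[w_T(Y)\mid o,o'\in T]=\mathbf 1\{o\notin Y,\ o'\notin Y\}.
$$
Write $\Delta$ for the increment from $k$ to $k+1$. Expanding $f_k=\sum_{o'}p_k(o')\mathbf 1\{o'\notin Y\}$ gives
$$
m_k'(o)-m_k(o)=\sum_{o'}p_k(o')\,\mathbb E_T[\Delta W^T\mid o,o'\in T].
$$
Each conditioning event has probability at least $b^{-2}$, so
$$
\sup_o|m_k'(o)-m_k(o)|\le b^2\,\mathbb E_T\big[p_k(T)\,|\Delta W^T|\big]. \tag{8}
$$

*Step 3: the change decreases the potential.* Put $X_k^T:=W_k^T+z_k$ and
$$
\Lambda_k:=\mathbb E_T\mathbb E\,h(z_k,X_k^T)+\mathbb E\,h(z_k,b),\qquad \delta_k:=\Lambda_k-\Lambda_{k+1}.
$$
If $Y\cap T=\varnothing$, then $p_k(T)\le f_k$. Lemma 3 therefore gives $p_k(T)W_k^T\le3z_k$, and hence $p_k(T)X_k^T\le4z_k$. On $\{z_k>0\}$,
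$$
p_k(T)|\Delta W^T|\le4\frac{z_k}{X_k^T}|\Delta X^T|+|\Delta z|\le4\Big|z_{k+1}-\frac{z_kX_{k+1}^T}{X_k^T}\Big|+5|\Delta z| .
$$
On $\{z_k=0\}$, either $p_k(T)=0$ or $W_k^T=0$, so the left side vanishes almost surely.

Apply Lemma 4 with $X^T$ and with the constant $X\equiv b$. Then average over $T$ using Jensen's inequality. This gives
$$
\mathbb E_T\mathbb E\big[p_k(T)|\Delta W^T|\big]\le18\sqrt{\bar z_k\delta_k}.
$$
Together with (7) and (8), it follows that
$$
\delta_k\ge\frac{\gamma^2\bar z_k}{324\,b^6}. \tag{9}
$$

*Step 4: counting the calls.* Let $R:=\ln(9b/\varepsilon)$. We have $X_k^T\le3b$, and $z\mapsto z\ln(9b/z)$ is concave. Hence, while $\bar z_k>\varepsilon$,
$$
2\bar z_k\le\Lambda_k\le2\bar z_k\ln(9b/\bar z_k)\le2R\bar z_k .
$$
By (9), if $\bar z_K>\varepsilon$, then
$$
2\varepsilon<\Lambda_K\le2R\exp\Big(-\frac{K\gamma^2}{648\,b^6R}\Big).
$$
This forces $K<648\,b^6\gamma^{-2}R\ln(R/\varepsilon)\le1296\,b^6\gamma^{-2}R^2$. ∎

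## Appendix C. Performance Ceiling and Cost

### C.1 Proof of Theorem 3

We have $2\le m\le b$, and subsets of independent sets are independent. Choose an independent set $S$ of size $m$. Let a task have a uniformly random wrong element $W\in S$, with $Y\cap S=S\setminus\{W\}$.

The generator always returns the agent that outputs a uniform element of $S$. This agent fails with probability $1/m\le\rho$ on every task, so (1) holds.

The output of any assembled agent is independent of $W$. If it lies in $S\cup\{\bot\}$, it fails with probability at least $1/m$. For $\mathcal Y_s$, take $Y=S\setminus\{W\}$. Outputs outside $S$ then always fail, so selectivity is unnecessary. ∎

### C.2 Proof of Theorem 4

*Construction.* Let $b=s+1$ and label $b$ outputs as $0,1,\dots,s$. Put
$$
\nu:=\frac{1-2\gamma}b,\qquad n:=\Big\lfloor\frac{\ln(1/\varepsilon)}{64b\gamma^2}\Big\rfloor,\qquad H:=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln(16s)}\Big\rfloor-1 .
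$$
For a sufficiently small $\varepsilon_s\le1/16$, we have $n,H\ge1$ and $nH\ge c_s\gamma^{-2}\ln^2(1/\varepsilon)$.

A task has a level $\ell\in\{0,\dots,H\}$. Level $j\ge1$ has probability $\pi_j:=\sqrt\varepsilon\,(16s)^{-j}$, and level 0 has the remaining probability $\pi_0\ge1/2$. The acceptance set is $\{0,\dots,s\}\setminus\{W\}$. At level 0, $W=0$. At every other level, $W$ is uniform on $\{1,\dots,s\}$.

Let $\mu_0$ give probability $\nu$ to output 0, and let $\mu_1$ give it probability $\nu+2\gamma=1-s\nu$. Both spread their remaining mass uniformly on $\{1,\dots,s\}$.

The task also stores $nH$ outputs, arranged in $H$ phases of length $n$. Given $\ell$, they are independent of each other and of $W$. Those in phase $j$ have law $\mu_1$ if $1\le\ell\le j$, and law $\mu_0$ otherwise. The $i$th candidate returns the $i$th stored output, so rerunning it gives no further information. After $nH$ calls, the generator returns an agent that never fails.

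*Every agent fails often enough.* We claim that an agent $A$ assembled from candidates in phases $1,\dots,j$ satisfies
$$
Z(A)\ge\frac{\pi_j}{2s}. \tag{10}
$$
Let $P_j$ and $P_0$ be the laws of the output sequence $\sigma$ of these phases at levels $j$ and 0. They differ only in phase $j$. Since $1/(2b)\le\nu\le1/2$,
$$
\mathbb E_{P_j}\frac{P_j}{P_0}=\Big(1+\frac{4\gamma^2}{\nu(1-\nu)}\Big)^n\le e^{16b\gamma^2n}\le\varepsilon^{-1/4}.
$$
By Markov's inequality, the event $E:=\{P_j/P_0\le\varepsilon^{-1/2}\}$ has $P_j(E)\ge1-\varepsilon^{1/4}\ge1/2$. On $E$, we have $\pi_jP_j(\sigma)/s\le\pi_0P_0(\sigma)$.

Let $r(\sigma)$ be the probability that $A$ answers in $\{1,\dots,s\}$. Given $\sigma$, it fails with probability $1-r(\sigma)$ at level 0 and at least $r(\sigma)/s$ at level $j$. Therefore
$$
Z(A)\ge\sum_\sigma\min\{\pi_0P_0(\sigma),\ \pi_jP_j(\sigma)/s\}\ge\frac{\pi_j}sP_j(E),
$$
which proves (10).

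*The generator has the stated repair rate.* Consider a call on $A$ in phase $j$, and condition on $\ell$, $W$, and the earlier outputs. The new candidate $B$ fails with probability $\nu$ if $\ell\le j$, and with probability $(1-\nu)/s=\nu+2\gamma/s$ if $\ell>j$. By (10),
$$
\mathbb P(\ell>j)\le\frac{\pi_j}{8s}\le\frac{Z(A)}4 .
$$
Using $b\le2s$, we obtain
$$
\mathbb E[\psi_A\psi_B]\le\Big(\nu+\frac\gamma{2s}\Big)Z(A)\le\frac{1-\gamma}b\,Z(A).
$$

*Conclusion.* We have $(16s)^{H+1}\le\varepsilon^{-1/2}$. By (10), every agent assembled from the first $nH$ candidates has failure rate at least $\pi_H/(2s)\ge8\varepsilon$. ∎

## Appendix D. Temporary Losses

### D.1 Proof of Theorem 5

*(i)* We may assume $\varepsilon\le u$. Run Procedure 1 with $B_0=A_0$ and $M=(1-\eta)/\max\{\rho,\eta\}$. As $\eta\downarrow0$, we have $\tau\to0$, $C\to b$, $1/M\to\rho<1/b$, and
$$
\zeta_1=\frac u{1-(C-1)/M}\longrightarrow\frac u{1-(b-1)\rho}<bu<1 .
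$$
For small $\eta$, condition (2) holds and $\zeta_1+\tau$ is within $\xi$ of this limit. Proposition 1 gives the claim.

*(ii)* Take an independent set $S=\{o_0,\dots,o_{b-1}\}$. Let exactly one of its elements be wrong on each task. This is $o_0$ with probability $u$, and each other element with probability $q:=(1-u)/(b-1)>u$. The seed always returns $o_0$. Put
$$
c:=1-\frac uq=\frac{1-bu}{1-u},\qquad v:=\frac u{1-(b-1)\rho c}.
$$
The generator returns a constant agent $o_i$ with $i\ge1$ whenever one satisfies (1). Otherwise it returns an agent that never fails. It therefore has repair rate $\alpha$.

While only constant agents have been returned, a selective agent is a distribution $p$ on $S\cup\{\bot\}$ that does not depend on the task. Let
$$
r:=\sum_{i\ge1}p(o_i),\qquad w:=q\sum_{i\ge1}\big(p(o_i)+p(\bot)\big)\ge qr .
$$
Its failure rate is
$$
Z=u(1-r)+w\ge u+cw\ge u .
$$
Some constant agent $B=o_i$ with $i\ge1$ satisfies
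$$
\mathbb E[\psi_A\psi_B]\le\frac w{b-1}\le\frac{Z-u}{(b-1)c}.
$$
The right side is at most $\rho Z$ whenever $Z\le v$. Thus, until an agent with $Z>v$ is adopted, all candidates are constant and no selective agent improves on the seed. ∎

### D.2 Proof of Theorem 6

*(i)* Let $A_k$ minimize $\Phi$ over all mixtures of the seed and the first $k$ candidates, where a mixture runs one randomly chosen component. Write $\Phi_k=\Phi(A_k)$, and stop if $\Phi_k=0$.

Mixing $A_k$ with the next candidate at weight $\lambda$ gives a value at most $\Phi_k-2\lambda\gamma\Phi_k+\lambda^2$. Taking $\lambda=\gamma\Phi_k$ yields $\Phi_{k+1}\le\Phi_k-\gamma^2\Phi_k^2$. Hence $1/\Phi_{k+1}\ge1/\Phi_k+\gamma^2$, and
$$
Z(A_k)\le\sqrt{\Phi_k}\le\frac1{\gamma\sqrt k}.
$$

For $j<k$, put $\psi=\psi_{A_k}$, $\chi=\psi_{A_j}$, and $u=\mathbb E\chi$. Since $A_j$ is feasible at step $k$, optimality gives $\mathbb E\psi^2\le\mathbb E\psi\chi$. Therefore
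$$
\Big(\mathbb E\psi-\frac u2\Big)^2\le\mathbb E\Big(\psi-\frac\chi2\Big)^2\le\frac{\mathbb E\chi^2}4\le\frac u4 .
$$
This gives $Z(A_k)\le\omega(u)$.

*(ii)* By continuity and $u<\omega(u)$, we can choose $\gamma>0$ so small that
$$
v:=\max\{u+\sqrt\gamma,\ g(u+\sqrt\gamma)\}\le\omega(u)-\sqrt\gamma .
$$

Let the output space consist of a symbol $\star$ and a circle of unit circumference. A task has a bit $\chi$ of mean $u$. Its acceptance set contains $\star$ exactly when $\chi=0$. It also contains a uniformly placed arc of length $1-(\chi+\sqrt u)/2$.

Let $G$ always return $\star$, and let $B$ return a uniform point of the circle. Then $\psi_G=\chi$ and $\psi_B=(\chi+\sqrt u)/2$. Direct calculation gives
$$
Z(B)=\omega(u),\qquad \mathbb E\psi_B^2=\mathbb E\psi_B\chi=\frac{u(1+\sqrt u)}2 . \tag{11}
$$
The generator returns $G$ if $G$ achieves retry edge $\gamma$. Otherwise it returns $B$ if $B$ does. If neither does, it returns an agent that never fails, which always achieves the edge.

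An agent $A$ assembled from $G$ and $B$ has an output law that does not depend on the task. Let $\lambda,\mu,a$ be its probabilities of returning $\star$, a point of the circle, and $\bot$. Then
$$
\mathbb E[\psi_A\mid\chi]=\lambda\chi+\mu\psi_B+a,
$$
so $Z(A)\ge u$. By (11),
$$
\mathbb E[\psi_B(\psi_A-\psi_B)]=a\,\mathbb E[\psi_B(1-\psi_B)]\ge0 .
$$
If $Z(A)\le v$, it follows that
$$
L_A(B)=\mathbb E(\psi_A-\psi_B)^2+\mathbb E[\psi_B(\psi_A-\psi_B)]\ge(\omega(u)-v)^2\ge\gamma\ge\gamma\Phi(A). \tag{12}
$$

If the generator always returns $G$, the claim follows. Otherwise, consider the first adopted agent $A$ for which $G$ lacks the edge. No other candidate has appeared, so selectivity gives $\mu=0$. Hence
$$
(1-u)a^2=L_A(G)<\gamma,\qquad Z(A)=u+(1-u)a\le u+\sqrt\gamma .
$$
Because the procedure respects $g$, this agent and all later ones have failure rate at most $v$. By (12) and induction, the generator returns only $G$ or $B$. Every adopted agent therefore has failure rate at least $u$. ∎
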